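# Feedback in Sliced Inverse Regression for a Bandit Problem with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bandit problem with many covariates, one may estimate a low-dimensional subspace by sliced inverse regression (SIR), allocate on the reduced covariate, and update the subspace as rewards arrive. The estimate then selects its own future data. We determine the effect of this feedback in the case most favorable to SIR, where data from the optimal rule would give a root-$n$ consistent estimate. For a single index, the answer depends on one explicit number $\lambda$. If $\lambda<0$, every allocation rule based on the reduced covariate fails to be consistent with probability one. On consistent trajectories, the error of the direction is $n^{-\lambda+o(1)}$ when $0<\lambda<1/2$, and its asymptotic variance is divided by $2\lambda-1$ when $\lambda>1/2$. All three regimes occur. For binary rewards, among others, discarding the arm labels cancels the feedback to first order. This gives strongly consistent strategies whose unweighted subspace estimate has the same limit law as under the optimal rule.

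**Keywords:** contextual bandit problem, dimension reduction, adaptive sampling, strong consistency, stochastic approximation

## 1. Introduction

In a multi-armed bandit problem with covariates, a player repeatedly observes a covariate, pulls one of several arms, and sees the reward of that arm only. Yang and Zhu (2002) obtain strongly consistent rules by combining nonparametric regression with randomized allocation. Qian and Yang (2016) analyze the kernel version. For high-dimensional covariates, they first reduce the data of each arm by the SIR method of Li (1991). They find numerically that updating the reduction works better than freezing it after forced sampling, and their Remark 1 leaves the theory open.

Later work avoids applying inverse regression directly to adaptively collected data. Arya and Song (2025) estimate a shared index in an initial phase. Arya et al. (2026) use inverse propensity weights, which inflate the variance as exploration vanishes. Ma and Cai (2026) observe that bandit sampling breaks the linear conditional mean condition behind SIR, and use rank correlation under a monotonicity assumption instead.

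There is a basic case in which this objection seems to disappear. If the covariate is spherically symmetric and the rewards depend on a common subspace, then the optimal rule selects on that subspace alone and preserves the linear conditional mean condition. A consistent rule agrees with the optimal one on all but a vanishing fraction of rounds. We ask whether SIR then behaves as it would on data from the optimal rule.

In general it does not. An error in the direction tilts the selected sample, and the tilt produces a new error of the same order. We compute the exponent $\lambda$ governing this loop for every smooth equivariant method based on sliced moments. The resulting rates hold regardless of how the reward functions are estimated. A cubic reward function in dimension three makes consistency impossible. Increasing exponential reward functions in dimension $d$ can force a regret exponent arbitrarily close to $1-4/(d+5)$.

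The calculation also gives a remedy. The optimal mean reward is continuous across decision boundaries, and for this reason the feedback vanishes when SIR is applied to all rounds with the arm labels removed.

A transition at exponent $1/2$ is familiar from urn models (Freedman, 1965; Janson, 2004). Avoidance of unstable equilibria is a classical theme in stochastic approximation (Pemantle, 1990; Brandière and Duflo, 1996), and Marcet and Sargent (1989) study the stability of least squares learning that affects its own data. We borrow this viewpoint. Since consistency controls our perturbations only in Cesàro mean and without a rate, we prove the required limit results directly. For bandits, oscillation and nonconvergence under misspecified reward models are reported by Krishnamurthy et al. (2021) and Guo and Xu (2025). Here the model is correctly specified.

Sections 2 and 3 give the setup and the algorithm. Section 4 studies the feedback, Section 5 treats pooled data, and Section 6 concludes. All proofs are in Appendix A.

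## 2. Problem Setup

There are $l\ge2$ arms. At time $n$ the player observes $X_n\in R^d$, pulls arm $I_n$, and receives a reward $Y_n\in[0,1]$ whose conditional law depends only on $(X_n,I_n)$. Let $\mathcal F_n$ be the history through time $n$. Fix a partition of $[0,1]$ into slices $J_1,\dots,J_H$. For binary rewards there is one slice for each outcome.

**Assumption 1.** *Each $X_n$ is independent of the past and has the same spherically symmetric density, supported on the unit ball and bounded above and away from zero there.*

**Assumption 2.** *The reward laws depend on $x$ only through $\Pi x$, where $\Pi$ is an orthogonal projection of rank $r$, $1\le r<d$. Write $x=(u,z)$ in orthonormal coordinates with $\Pi x=(u,0)$. The mean rewards $g_i(u)$ are Lipschitz, and the best arm $i^*(u)$ is unique for almost every $u$. The slice probabilities $q_{is}(u)$ of each arm $i$ are continuously differentiable on the closed unit ball.*

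The coordinates $(u,z)$ are used only in the analysis. By symmetry, $E(Z\mid U)=0$ and $E(ZZ^T\mid U)=\sigma^2(U)\,\mathrm{Id}$ for a scalar function $\sigma^2$. With $g^*=\max_i g_i$, the regret is
$$R_n=\sum_{j=1}^n\big(g^*(U_j)-g_{I_j}(U_j)\big).$$
A rule is strongly consistent if $R_n=o(n)$ almost surely. We write $E_*$ for expectation over one round of the optimal rule.

Let $T_n$ be the array of sliced moments
$$\frac1n\sum_{j=1}^n1\{I_j=i,\ Y_j\in J_s\}\,(1,\ X_j,\ X_jX_j^T),\qquad i\le l,\ s\le H,$$
and let $T_*$ be its mean under the optimal rule. A *reduction method* is a measurable map $F$ from such arrays to orthogonal projections of rank $r$. Put $\hat\Pi_n=F(T_n)$.

Our main example is *SIR on a set $\mathcal A$ of arms*. From the rounds with $I_j\in\mathcal A$, it computes the covariance $\hat\Sigma$ of the covariates and the between-slice covariance $\hat\Gamma$. It returns the span of the $r$ leading eigenvectors of $\hat\Sigma^{-1}\hat\Gamma$, with any default when this is undefined. We call it *arm-wise* if $\mathcal A=\{1\}$ and *pooled* if $\mathcal A$ contains every arm.

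A *reduced rule* has an $\mathcal F_n$-measurable working projection $\Pi_n$ of rank $r$, and its arm probabilities at time $n+1$ depend on $X_{n+1}$ only through $\Pi_nX_{n+1}$. They may depend arbitrarily on the history, and even on the true reward functions. It is a *plug-in rule* if $\Pi_n=\hat\Pi_n$ for all $n$. For example, consider two arms, the second having a constant mean estimated by an average. The scheme of Qian and Yang (2016, Section 4.3) with fixed slices is then a plug-in rule for arm-wise SIR.

## 3. Algorithm

Our positive results concern the following version of kernel allocation. Let $h_n=n^{-1/(r+3)}$. Let $K(y)$ be a bounded nonincreasing function of $|y|$ that is positive at $|y|=1/2$ and zero for $|y|>1$.

**STEP 1.** Pull every arm a fixed number of times.

**STEP 2.** After round $n$, compute $\hat\Pi_n$ and set $\Pi_n=\hat\Pi_n$.

**STEP 3.** With $0/0=0$, estimate the mean reward of arm $i$ by
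$$\hat f_{i,n}(x)=\frac{\sum_{j\le n:\,I_j=i}Y_j\,K(\Pi_n(x-X_j)/h_n)}{\sum_{j\le n:\,I_j=i}K(\Pi_n(x-X_j)/h_n)}.$$

**STEP 4.** With probability $h_n$, explore by pulling a uniformly random arm. Otherwise pull an arm maximizing $\hat f_{i,n}(X_{n+1})$. Return to Step 2.

We call this the *plug-in strategy*. The *guarded strategy* also has an adapted pilot estimate $\tilde\Pi_n$ satisfying $\|\tilde\Pi_n-\Pi\|=O(n^{-\gamma})$ almost surely for some $\gamma>0$. In Step 2 it uses $\Pi_n=\tilde\Pi_n$ whenever $\|\hat\Pi_n-\tilde\Pi_n\|>1/\log n$. The exploration rounds form an i.i.d. sample of polynomial size, so they supply a pilot whenever some smooth moment method identifies $\Pi$ under uniform allocation.

## 4. The Feedback Exponent

### 4.1 Convergence Rates

**Assumption 3.** *The map $F$ is continuously differentiable near $T_*$, and $F(T_*)=\Pi$. For moments near $T_*$, an orthogonal transformation of the covariates transforms the estimated subspace in the same way.*

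When $\hat\Pi_n$ is close to $\Pi$, its range is a graph $\{(u,D_nu)\}$, and $|D_n|$ is comparable to $\|\hat\Pi_n-\Pi\|$. Lemma 1 in the Appendix shows that the linear part of $D_n$ has the form
$$\frac1n\sum_{j=1}^n Z_j\,\psi(U_j,I_j,Y_j)^T$$
for an $R^r$-valued function $\psi$. Let $\bar\psi_i(u)$ be the mean of $\psi(u,i,Y)$ under arm $i$ at $u$. Write $\nabla\phi^T$ for the matrix $(\partial_a\phi_b)_{a,b}$, and define
$$\Lambda=\mathrm{Id}-\sum_{i=1}^lE\Big[1\{i^*(U)=i\}\big(U\bar\psi_i(U)^T-\sigma^2(U)\nabla\bar\psi_i(U)^T\big)\Big].\tag{1}$$
Put $\Omega=E_*[\sigma^2(U)\psi\psi^T]$. On data from the optimal rule, the rows of $\sqrt nD_n$ are asymptotically independent $N(0,\Omega)$ vectors.

Let $\lambda$ be the smallest real part of an eigenvalue of $\Lambda$. If $\lambda\le1/2$, let $\lambda'$ be the largest such real part not exceeding $1/2$. For a single index, both equal the scalar $\Lambda$. Define
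$$\mathcal E=\{R_n=o(n),\text{ and }\Pi_n=\hat\Pi_n\text{ for all large }n\}.$$
For a plug-in rule, $\mathcal E$ is simply the event of consistency.

**Theorem 1.** *Under Assumptions 1–3, the following statements hold for every reduced rule.*

*(i) Almost surely on $\mathcal E$, $\ \|\hat\Pi_n-\Pi\|\le n^{-\min(\lambda,1/2)+o(1)}$.*

*(ii) If $\lambda\le\lambda'<1/2$, then almost surely on $\mathcal E$, $\ \|\hat\Pi_n-\Pi\|\ge n^{-\lambda'-o(1)}$. In particular, $P(\mathcal E)=0$ if $\lambda'<0$.*

*(iii) If $\lambda>1/2$ and $P(\mathcal E)>0$, then conditionally on $\mathcal E$ the rows of $\sqrt nD_n$ converge in law to independent centered normal vectors with covariance*
$$\int_0^1\big(t^{\Lambda-\mathrm{Id}}\big)^T\,\Omega\,t^{\Lambda-\mathrm{Id}}\,dt.$$
*For $r=1$ this is $\Omega/(2\lambda-1)$.*

Neither the bandwidth nor the exploration probability appears in (1). Thus no exploration schedule tending to zero, however slowly, changes these conclusions.

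### 4.2 Consistency and Regret

Positive exponents make consistency attainable.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\lambda>0$. Then $P(\mathcal E)=1$ for the guarded strategy and $P(\mathcal E)>0$ for the plug-in strategy. For both, almost surely on $\mathcal E$,*
$$R_n\le O\big(n^{1-1/(r+3)}\sqrt{\log n}\big)+n^{1-\min(\lambda,1/2)+o(1)}.$$

For a single index, the plug-in strategy is therefore consistent with positive probability when $\lambda>0$ and with probability zero when $\lambda<0$. At a simple crossing we can also identify the regret exponent.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $r=1$ and $l=2$. Suppose that for some $\tau\in(-1,1)$, the ratio $(g_1(u)-g_2(u))/(u-\tau)$ lies between two positive constants. Then, almost surely on $\mathcal E$:*

*(i) if $0<\lambda<1/2$, every reduced rule has $R_n\ge n^{1-2\lambda-o(1)}$;*

*(ii) if $\lambda>0$, both strategies of Section 3 have $R_n=n^{\max(3/4,\,1-2\lambda)+o(1)}$.*

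### 4.3 The Exponent of SIR

Let $A=\{u:i^*(u)\in\mathcal A\}$ have positive probability, and let $E_A$ denote $E_*$ conditional on $U\in A$. Put
$$\bar u=E_AU,\qquad \Sigma=\mathrm{Cov}_A(U),\qquad \bar\sigma^2=E_A\sigma^2(U).$$
For $y\in J_s$ let $m(y)=m_s=E_A(U\mid Y\in J_s)-\bar u$, and put $\Gamma=E_A[m(Y)m(Y)^T]$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, every slice has positive probability under $E_A$, and $\Gamma$ is nonsingular. Then SIR on $\mathcal A$ satisfies Assumption 3, and*
$$\Lambda=\bar\sigma^{-2}\,E_A\Big[\sigma^2(U)\sum_s(\nabla q_{i^*(U),s})(U)\,m_s^T\Big]\Gamma^{-1}\Sigma.\tag{2}$$
*For arm-wise SIR with $r=1$ and binary rewards,*
$$\lambda=\frac{E_A[\sigma^2(U)g_1'(U)]/\bar\sigma^2}{\mathrm{Cov}_A(U,g_1(U))/\Sigma}.\tag{3}$$
*If also $l=2$ and $g_2$ is constant, then*
$$\lambda=\frac{\Sigma}{\bar\sigma^2}\cdot\frac{u_g}{u_g-\bar u},\qquad\text{where}\quad u_g=\frac{E_A[U(g_1(U)-g_2)]}{E_A[g_1(U)-g_2]}.\tag{4}$$

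Formula (3) divides an average derivative by a least squares slope. Without selection, the two agree by Stein's identity. Formula (4) says that the true direction is unstable exactly when the center of mass $u_g$ of the gain lies strictly between $0$ and $\bar u$.

**Example 1.** Let $X$ be uniform on the unit ball of $R^3$, and let the rewards be binary with
$$g_1(u)=\tfrac12+\tfrac1{10}u(1-u)^2,\qquad g_2=\tfrac12.$$
On $A=(0,1)$ the density of $U$ is $\frac32(1-u^2)$, and $\sigma^2(u)=(1-u^2)/4$. Integration gives $\bar u=3/8$, $u_g=5/14$, $\Sigma=19/320$ and $\bar\sigma^2=1/5$. Hence $\lambda=-95/16$. Arm-wise SIR is root-$n$ consistent under uniform allocation and under the optimal rule, since $U$ and $g_1(U)$ are correlated in both cases. Nevertheless, every plug-in rule has $\limsup R_n/n>0$ almost surely.

**Example 2.** Let $X$ be uniform on the unit ball of $R^d$, and let the rewards be binary with $g_1(u)=e^{k(u-1)}$ and $g_2=g_1(\tau)$, where $k>0$. As $k\to0$, (3) tends to $1$. As $k\to\infty$, $u_g\to1$ and (4) tends to $\Sigma/(\bar\sigma^2(1-\bar u))$.

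Now let $\tau\to1$ and put $a=(d+1)/2$. On $A$, the variable $(1-U)/(1-\tau)$ converges to the $\mathrm{Beta}(a,1)$ law. Since $\sigma^2(u)=(1-u^2)/(d+1)$, the last ratio tends to $1/(a+2)$. By continuity, every $\lambda\in(2/(d+5),1)$ occurs. Corollary 1 then gives regret exponents arbitrarily close to $1-4/(d+5)$ as lower bounds, so the ambient dimension reappears despite the single-index structure.

## 5. Strong Consistency with Pooled Data

Call $F$ *label-blind* if it depends on the sliced moments only through their sums over the arms. Pooled SIR is an example.

**Assumption 4.** *There are Lipschitz functions $\varphi_s$ such that $q_{is}=\varphi_s(g_i)$ for every arm $i$.*

This holds for binary rewards, and for additive errors with a common bounded density.

**Theorem 3.** *Under Assumptions 1–4, every label-blind method has $\Lambda=\mathrm{Id}$. Its guarded strategy uses the pilot only finitely often and satisfies*
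$$R_n=O\big(n^{1-1/(r+3)}\sqrt{\log n}\big)$$
*almost surely. Moreover, $\sqrt nD_n$ has the same limit law as on data from the optimal rule.*

The regret has the order of the Lipschitz bound in Qian and Yang (2016, Corollary 2), with $r$ in place of $d$. The subspace is estimated at the root-$n$ rate without weights or monotonicity, although exploration rounds form a vanishing fraction of the sample. The theorem applies to pooled SIR in both examples above.

For increasing success probabilities, no pilot is needed.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with $r=1$ and binary rewards. Suppose $0<g_i<1$ and $g_i'>0$ on $[-1,1]$ for every arm. Then the plug-in strategy with pooled SIR is strongly consistent, and the regret bound and limit law of Theorem 3 hold.*

## 6. Conclusions

Validity of a dimension reduction method under the optimal rule does not ensure its validity inside an allocation strategy. For a single index, the exponent (1) separates inconsistency, slow convergence and root-$n$ convergence. Under Assumption 4, removing the arm labels sets this exponent to one.

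Our results are asymptotic, and they use spherical covariates, fixed slices and one working subspace. They do not decide consistency at $\lambda=0$. For several indices, the bounds in Theorem 1 need not match when $\lambda<\lambda'$. It also remains open to treat several arms that are smoothed along separate estimates of the same index.

## Appendix A. Lemmas and Proofs

Constants $c,C>0$ are nonrandom and may change from line to line. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ are pathwise.

### A.1 Proof of Theorem 1

Let $\chi(u,i,y)\in R^p$ list the entries of $1\{i=i',\,y\in J_s\}(1,u)$ over all $(i',s)$. Let $\bar\chi_i(u)$ be its mean under arm $i$ at $u$. Put
$$S_n=\sum_{j\le n}Z_j\chi(U_j,I_j,Y_j)^T,\qquad G=\sum_iE\Big[1\{i^*(U)=i\}\big(U\bar\chi_i^T-\sigma^2\nabla\bar\chi_i^T\big)\Big].$$

**Lemma 1.** *There is a $p\times r$ matrix $\Psi$ such that $nD_n=S_n\Psi+o(|S_n|)$ as $T_n\to T_*$.*

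We define $\psi=\Psi^T\chi$, so that $G\Psi=\mathrm{Id}-\Lambda$.

*Proof of Lemma 1.* Split a moment array as $T=(T^e,v)$, where $T^e$ collects the entries even in $z$ and $v$ those odd in $z$. For $T_n$ we have $v=S_n/n$, and $T_*=(T_*^e,0)$. Near $T_*$, the graph matrix $D(T^e,v)$ is continuously differentiable. Equivariance under $z\mapsto-z$ gives $D(T^e,0)=0$. Therefore $D(T^e,v)=\mathcal L(v)+o(|v|)$, where $\mathcal L=\partial_vD(T_*)$.

Every orthogonal transformation $O$ of $z$ fixes $T_*$, so $\mathcal L(Ov)=O\mathcal L(v)$. The block of $\mathcal L$ taking one column of $v$ to one column of $D$ thus commutes with all orthogonal matrices, and is a scalar. Hence $\mathcal L(v)=v\Psi$. □

Let $\rho_n=P(I_{n+1}\ne i^*(U_{n+1})\mid\mathcal F_n)$.

**Lemma 2.** *There is a bounded function $\omega$ with $\omega(0+)=0$ such that, whenever the range of $\Pi_n$ is the graph of a matrix $D$ with $|D|\le1$,*
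$$\big|E(S_{n+1}-S_n\mid\mathcal F_n)-DG\big|\le|D|\big(C\rho_n+\omega(|D|)\big).\tag{5}$$
*Also, for every Lipschitz vector-valued function $\phi$,*
$$E[U\phi(U)^T]=E[\sigma^2(U)\nabla\phi(U)^T].\tag{6}$$

Identity (6) is the known spherical form of Stein's (1981) identity.

*Proof of Lemma 2.* Condition on $\mathcal F_n$. Write $X_{n+1}=O_DX'$, where
$$O_D=\begin{pmatrix}\mathrm{Id}&-D^T\\ D&\mathrm{Id}\end{pmatrix}\begin{pmatrix}(\mathrm{Id}+D^TD)^{-1/2}&0\\0&(\mathrm{Id}+DD^T)^{-1/2}\end{pmatrix}.$$
This matrix is orthogonal, so $X'=(U',Z')$ has the covariate law. The arm probabilities are functions $w_i(U')$. We have $U=U'-D^TZ'+O(|D|^2)$ and $Z=Z'+DU'+O(|D|^2)$. Uniformly on the ball,
$$Z\bar\chi_i(U)^T=Z'\bar\chi_i(U')^T+DU'\bar\chi_i(U')^T-Z'Z'^TD\,\nabla\bar\chi_i(U')^T+o(|D|).$$
Multiply by $w_i(U')$, sum over $i$ and take expectations. The first term vanishes, leaving
$$D\sum_iE\Big[w_i(U')\big(U'\bar\chi_i(U')^T-\sigma^2(U')\nabla\bar\chi_i(U')^T\big)\Big]+o(|D|).$$
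Moreover,
$$\sum_iE\big|w_i(U')-1\{i^*(U')=i\}\big|\le2\rho_n+2P\big(i^*(U)\ne i^*(U')\big).$$
The last probability tends to zero with $D$, because $i^*$ is locally constant almost everywhere. This proves (5).

For (6), take $D=\epsilon D_0$ and differentiate $E[Z\phi(U)^T]=0$ at $\epsilon=0$ in the same way. Rademacher's theorem and dominated convergence justify this. We obtain $D_0E[U\phi^T-\sigma^2\nabla\phi^T]=0$ for every $D_0$. □

**Lemma 3.** *Let $S_n$ be an adapted sequence with bounded increments in a Euclidean space. Let $M$ be a linear map whose eigenvalues have largest real part $\mu\ge0$. Suppose*
$$S_{n+1}=(1+1/n)^{\iota_nM}S_n+\zeta_{n+1}+e_n,$$
*where $\iota_n\in\{0,1\}$ is adapted and the $\zeta_n$ are uniformly bounded martingale differences. Suppose that on an event $\mathcal H$, for large $n$,*
$$|e_n|\le\epsilon_n|S_n|/n+O(n^{-\gamma}),\qquad \epsilon_n\ge0,\qquad\sum_{j\le n}\epsilon_j=o(n).$$

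*(a) Almost surely on $\mathcal H$, $\ |S_n|\le n^{\max(\mu,1/2,1-\gamma)+o(1)}$.*

*Now suppose also that $\iota_n\equiv1$, that the term $O(n^{-\gamma})$ is absent, and that $\sum_{j\le n}|\mathrm{Cov}(\zeta_{j+1}\mid\mathcal F_j)-\mathcal K|=o(n)$ on $\mathcal H$ for a fixed covariance $\mathcal K$.*

*(b) Suppose $\mu>1/2$ and no eigenvalue has real part $1/2$. Write $S=S^++S^-$ for the spectral splitting into real parts above and below $1/2$, and let $\mu_+$ be the smallest real part above $1/2$. If $\mathcal K$ gives positive variance to the $+$ component, then almost surely on $\mathcal H$,*
$$|S_n^+|\ge n^{\mu_+-o(1)},\qquad |S_n^-|=o(|S_n^+|).$$

*(c) If $\mu<1/2$ and $P(\mathcal H)>0$, then conditionally on $\mathcal H$, $S_n/\sqrt n$ is asymptotically centered normal with covariance $\int_0^1t^{-M}\mathcal K(t^{-M})^Tdt$.*

*Proof of Lemma 3.* Consider the block $2^k\le m\le2^{k+1}$, and write $E_k=E(\cdot\mid\mathcal F_{2^k})$. Define
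$$x_k=2^{-k/2}S_{2^k},\qquad t_m=\sum_{j=2^k}^{m-1}\iota_j\log(1+1/j)\in[0,\log2],$$
$$\xi_{k,m}=2^{-k/2}e^{t_mM}\sum_{j=2^k}^{m-1}e^{-t_{j+1}M}\zeta_{j+1},\qquad W_k=\max_m|\xi_{k,m}|.$$
The inner sum is a martingale with bounded increments. Hence $E_kW_k^4\le C$ by Burkholder's inequality, and $W_k=o(k)$ by the Borel–Cantelli lemma.

On $\mathcal H$, the sum of $|e_j|$ over the block is at most $o(1)\max_m|S_m|+O(2^{k(1-\gamma)})$. Solving the recursion and absorbing this maximum gives, uniformly in the block,
$$2^{-k/2}S_m=e^{t_mM}x_k+\xi_{k,m}+o(1)(|x_k|+W_k)+O(2^{k(1/2-\gamma)}).\tag{7}$$

(a) For $\mu'>\mu$, choose a norm with $|e^{tM}x|\le e^{t\mu'}|x|$ for all $t\ge0$. Then
$$|x_{k+1}|\le(2^{\mu'-1/2}+o(1))|x_k|+CW_k+O(2^{k(1/2-\gamma)}).\tag{8}$$
Iterate this inequality, use (7) within blocks, and let $\mu'\downarrow\mu$.

(b) Put $\Phi=2^{-1/2}2^M$ and fix $a\in(1,2^{\mu_+-1/2})$. Choose a Euclidean norm in which the splitting is orthogonal, $|\Phi x^+|\ge a|x^+|$, and $|\Phi x^-|\le a'|x^-|$ for some $a'<1$. With $\xi_k=2^{-1/2}\xi_{k,2^{k+1}}$, equation (7) becomes
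$$x_{k+1}=\Phi x_k+\xi_k+o(1)(|x_k|+W_k).\tag{9}$$

Let $Q_k$ be the block average of $E(|\zeta_{j+1}^+|^2\mid\mathcal F_j)$. It is bounded and tends to a positive constant on $\mathcal H$. Applying Lévy's upward theorem to $\inf_{k\ge k_0}Q_k$ for each $k_0$ shows that $\liminf E_kQ_k\ge\liminf Q_k$ almost surely. Now $E_k|\xi_k^+|^2\ge cE_kQ_k$ and $E_k|\xi_k^+|^4\le C$. By Hölder's inequality, $E_k|\xi_k^+|\ge c$ eventually on $\mathcal H$.

Since $\xi_k^+$ is conditionally centered, Jensen's inequality and the triangle inequality give
$$E_k|\Phi x_k^++\xi_k^+|\ge\max\big(a|x_k^+|,\ \tfrac12E_k|\xi_k^+|\big).$$
With $a_1=(1+a)/2$, the right side is eventually at least $a_1|x_k^+|+2c_1$ for a nonrandom $c_1>0$. Choose a constant $\eta\in(0,1]$ with $2\eta E_kW_k\le c_1$, and put
$$V_k=|x_k^+|-\eta|x_k^-|,\qquad B_k=|\Phi x_k^++\xi_k^+|-2\eta W_k.$$
By (9), eventually on $\mathcal H$,
$$V_{k+1}\ge B_k-(a_1-1)|x_k^+|-\eta|x_k^-|\ge V_k+c_1+(B_k-E_kB_k).$$
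The martingale differences $B_k-E_kB_k$ have bounded variances, because $B_k$ is within $3W_k$ of $|\Phi x_k^+|$. The martingale strong law therefore gives $\liminf V_k/k\ge c_1$.

It follows that $W_k=o(|x_k^+|)$ and, eventually, $|x_k^-|\le|x_k^+|/\eta$. Substituting in (9),
$$|x_{k+1}^+|\ge(a-o(1))|x_k^+|,\qquad |x_{k+1}^-|\le a'|x_k^-|+o(|x_k^+|).$$
Hence $|x_k^+|\ge a^{k-o(k)}$ and $|x_k^-|=o(|x_k^+|)$. By (7), $2^{-k/2}S_m=(m/2^k)^Mx_k^++o(|x_k^+|)$ throughout the block. Let $a\uparrow2^{\mu_+-1/2}$.

(c) Fix $\mu'\in(\mu,1/2)$ and $a\in(2^{\mu'-1/2},1)$. Put $\bar W_k=\sum_{j\le k}a^{k-j}W_j$, so that $E\bar W_k\le C$. By (7) and (8), $2^{-k/2}\max_m|S_m|\le C\bar W_k+o(1)$ on $\mathcal H$. Let $N_n=\sum_{j=2}^n(n/j)^M\zeta_j$. Solving the recursion from time one gives
$$\frac{|S_n-N_n|}{\sqrt n}\le o(1)+\sum_{k\le\log_2n}a^{\log_2n-k}\,\eta_k(1+\bar W_k),$$
where $\eta_k\to0$ on $\mathcal H$. The right side tends to zero in probability on $\mathcal H$.

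Fix a vector $y$ and put $\upsilon_{nj}=n^{-1/2}y^T(n/j)^M\zeta_j$. These variables have nonrandom bounds $Cn^{-1/2}(n/j)^{\mu'}$, whose maximum tends to zero and whose squares have a bounded sum. Thus
$$\mathcal P_n=\prod_jE(e^{\mathrm i\upsilon_{nj}}\mid\mathcal F_{j-1})=\exp\Big(-\frac12\sum_jE(\upsilon_{nj}^2\mid\mathcal F_{j-1})+o(1)\Big)$$
is uniformly bounded away from zero for large $n$. On $\mathcal H$ it tends to the claimed normal characteristic function.

The ratios $\exp(\mathrm i\sum_j\upsilon_{nj})/\mathcal P_n$ are uniformly bounded. By the martingale property, their conditional expectations given any fixed $\mathcal F_m$ tend to one. Approximating $1_{\mathcal H}$ by $P(\mathcal H\mid\mathcal F_m)$ shows that their integrals over $\mathcal H$ tend to $P(\mathcal H)$. This proves (c). □

*Proof of Theorem 1.* Let $\mathrm{gap}(u)$ be the difference between the two largest means. For $t>0$, the number of suboptimal pulls through time $n$ is at most
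$$R_n/t+\#\{j\le n:\mathrm{gap}(U_j)\le t\}.$$
Since $\mathrm{gap}(U)>0$ almost surely, this number is $o(n)$ when $R_n=o(n)$. The conditional law of round $n+1$ is within total variation $\rho_n$ of the law under the optimal rule. By the martingale strong law, almost surely on $\{R_n=o(n)\}$,
$$\sum_{j\le n}\rho_j=o(n),\qquad T_n\to T_*.\tag{10}$$

Let $\zeta_{n+1}$ be the centered increment of $S_n$, and define $MS=S\Psi G$. The eigenvalues of $M$ are zero and those of $G\Psi=\mathrm{Id}-\Lambda$. Since $(1+1/n)^M=\mathrm{Id}+M/n+O(n^{-2})$, Lemmas 1 and 2 and (10) verify the hypotheses of Lemma 3 on $\mathcal E$. Here $\iota_n\equiv1$, the term $O(n^{-\gamma})$ is absent, and $\mathcal K$ is the covariance of $Z\chi^T$ under $E_*$. Part (i) follows from Lemma 3(a) and Lemma 1.

For (ii), write $S^+=S\Xi$, where $\Xi\ne0$ is the corresponding spectral projection of $\Psi G$. Suppose the $+$ component had zero variance under $\mathcal K$. Then $\chi^T\Xi=0$ almost surely under the optimal rule. So $\bar\chi_i^T\Xi$ and its gradient would vanish on the open set where arm $i$ is strictly best, giving $G\Xi=0$. This is impossible because $\Psi G$ is invertible on the range of $\Xi$.

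Lemma 3(b) therefore applies with $\mu_+=1-\lambda'$. Since $M$ is injective on the $+$ space, $|S^+\Psi|\ge c|S^+|$. Lemma 1 now gives the lower bound. If $\lambda'<0$, this bound contradicts $D_n\to0$, so $P(\mathcal E)=0$.

For (iii), the rows of $Z\psi^T$ under $E_*$ are uncorrelated, each with covariance $\Omega$. Apply Lemma 3(c), Lemma 1 and the identity $t^{-\Psi G}\Psi=\Psi t^{\Lambda-\mathrm{Id}}$. □

### A.2 Proofs of Theorem 2 and Corollary 1

Put $\Delta_n=E(R_{n+1}-R_n\mid\mathcal F_n)$. The regret increments lie in $[0,1]$, so their conditional variances are at most $\Delta_n$. By the martingale strong law,
$$R_n\sim\sum_{j<n}\Delta_j\quad\text{almost surely on }\Big\{\sum_j\Delta_j=\infty\Big\}.\tag{11}$$

**Lemma 4.** *Run Steps 3 and 4 with any adapted working projections of rank $r$. Put $\delta_n=\|\Pi_n-\Pi\|$ and $\Theta(t)=P(\mathrm{gap}(U)\le t)$. Almost surely, for all large $n$,*
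$$\Delta_n\le Ch_n\sqrt{\log n}+C\delta_n\Theta(C\delta_n).$$

*Proof of Lemma 4.* The sets defined by one quadratic inequality form a VC class $\mathcal W$. It contains all level sets of the kernel windows, for every projection. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) implies that, eventually, every $W\in\mathcal W$ contains at least $nP(X\in W)/2-C\log n$ of the first $n$ covariates.

Condition on $X_1,\dots,X_n$. The class cuts out at most $n^C$ subsets. The reward errors $\varepsilon_j=Y_j-g_{I_j}(U_j)$ remain bounded martingale differences, and after Step 1 each arm has conditional probability at least $h_n/l$. Let $N_i(W)$ count the pulls of arm $i$ in $W$. Apply Chernoff's bound to this count, and Azuma's inequality to the first $m$ selected errors for each $m\le n$. A union bound and the Borel–Cantelli lemma give, eventually and for all $i$ and $W$,
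$$N_i(W)\ge c\,nh_nP(X\in W)-C\log n,\qquad\Big|\sum_{j\le n:\,I_j=i,\,X_j\in W}\varepsilon_j\Big|\le C\sqrt{N_i(W)\log n}.$$

Let $K_j$ be the kernel weights of arm $i$ at $x$. Integrating the second bound over the level sets of $K$ and using the Cauchy–Schwarz inequality gives $|\sum K_j\varepsilon_j|\le C(\log n\sum K_j)^{1/2}$. Let $p_n(x)$ be the covariate probability of $\{y:|\Pi_n(y-x)|\le h_n/2\}$. Every point $y$ with positive weight has $|\Pi(y-x)|\le h_n+2\delta_n$. Hence
$$|\hat f_{i,n}(x)-g_i(u)|\le C\delta_n+Ch_n+C\sqrt{\frac{\log n}{nh_np_n(x)}}.$$
This is trivial when $nh_np_n(x)\le C\log n$, and otherwise follows from the preceding bounds.

Partitioning the $r$-dimensional ball into $O(h_n^{-r})$ cells of diameter at most $h_n/2$ shows that $E[1/p_n(X)\mid\mathcal F_n]\le Ch_n^{-r}$ for a fresh covariate $X$. So the last two terms, denoted together by $b_n(x)$, have mean at most $Ch_n\sqrt{\log n}$.

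The greedy arm loses at most $2C\delta_n+2b_n(x)$. Its loss is therefore at most $4b_n(x)$ or at most $4C\delta_n$. A positive loss is at least $\mathrm{gap}(u)$. Integrating over $x$ and adding the exploration cost $h_n$ proves the lemma. □

*Proof of Theorem 2.* For the guarded strategy, $\Pi_n\to\Pi$ by construction. Lemma 4 gives $R_n=o(n)$, so (10) holds. Let $\iota_n=1$ when the guard accepts $\hat\Pi_n$, and $\iota_n=0$ otherwise. When $\iota_n=1$, the drift of $S_n$ is as in the proof of Theorem 1. When $\iota_n=0$, it is $O(n^{-\gamma})$ by Lemma 2. Since $\lambda>0$, Lemma 3(a) and Lemma 1 give $\|\hat\Pi_n-\Pi\|=O(n^{-c})$. The guard therefore accepts at all large times, and $P(\mathcal E)=1$.

For the plug-in strategy, compare with the guarded strategy whose pilot is $\Pi$ itself. Under the latter, for some $m$ the event
$$\mathcal E_m=\{R_n=o(n),\text{ and }\|\hat\Pi_n-\Pi\|\le1/\log n\text{ for all }n\ge m\}$$
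has positive probability. Given the first $m$ covariates, arms and rewards, both strategies assign the same probability to $\mathcal E_m$, since they coincide while the inequality holds. Their laws on these $m$ rounds are equivalent, since after Step 1 every arm has positive probability. Hence $\mathcal E_m$ also has positive probability under the plug-in strategy.

The regret bound follows from Lemma 4, Theorem 1(i) and (11). □

*Proof of Corollary 1.* Suppose the working direction makes a small angle $\theta$ with the true one. Choose orthonormal coordinates $s,t$ so that $s$ is the working coordinate and $u=s\cos\theta+t\sin\theta$. With $c_0=(1-|\tau|)/8$, the set
$$\{|s\cos\theta-\tau|\le c_0\sin\theta,\quad 2c_0\le|t|\le3c_0\}$$
has probability at least $c\theta$. The reflection $t\mapsto-t$ preserves this set, the density and the arm probabilities. It moves $u$ to the other side of $\tau$, and $|u-\tau|\ge c_0\sin\theta$ at both points. Each arm thus loses at least $c\theta$ at one of the two points.

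Consequently $\Delta_n\ge c\delta_n^2$ eventually on $\mathcal E$, and Theorem 1(ii) and (11) give (i). For (ii), exploration also gives $\Delta_n\ge ch_n$. Since $\Theta(t)\le Ct$, the matching upper bound follows from Lemma 4 and Theorem 1(i). □

### A.3 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* At $T_*$ we have $\hat\Sigma=\mathrm{diag}(\Sigma,\bar\sigma^2\mathrm{Id})$ and $\hat\Gamma=\mathrm{diag}(\Gamma,0)$. The leading $r$ eigenvalues are positive and the others vanish. The leading eigenspace is thus the true subspace and depends smoothly on $T$ nearby. Equivariance is immediate.

Linearizing the lower block of the invariant subspace equation gives
$$\hat\Gamma_{zu}=(\hat\Sigma_{zu}+\bar\sigma^2D)\,\Sigma^{-1}\Gamma.$$
To first order, $\hat\Gamma_{zu}$ and $\hat\Sigma_{zu}$ are the averages of $Zm(Y)^T$ and $Z(U-\bar u)^T$ over the selected rounds. Therefore
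$$\psi(u,i,y)=\frac{1\{i\in\mathcal A\}}{P(U\in A)\,\bar\sigma^2}\big(\Sigma\Gamma^{-1}m(y)-(u-\bar u)\big).$$
Since $E_A[Um(Y)^T]=\Gamma$, we have $E_*[U\psi^T]=0$. Substitution in (1) gives (2).

For binary rewards under arm 1, the conditional mean of $m(Y)$ is $m(0)+(m(1)-m(0))g_1(u)$, and $\Gamma=(m(1)-m(0))\,\mathrm{Cov}_A(U,g_1(U))$. This gives (3). If $g_2$ is constant, applying (6) to $(g_1-g_2)_+$ yields $E_A[\sigma^2g_1']=E_A[U(g_1-g_2)]$, which gives (4). □

*Proof of Theorem 3.* For a label-blind method, $\psi(u,i,y)$ does not depend on $i$. For $y\in J_s$ it is an affine function $\psi_s(u)$. On the open set where arm $i$ is strictly best, $\bar\psi_i$ therefore agrees with the single Lipschitz function
$$\phi(u)=\sum_s\varphi_s(g^*(u))\,\psi_s(u).$$
By (6), the sum in (1) vanishes. Hence $\Lambda=\mathrm{Id}$, and Theorems 1 and 2 give the remaining claims. □

### A.4 Proof of Theorem 4

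Let $b$ be the unit vector with $u=b^Tx$, and put $\beta=E[Ug^*(U)]>0$. Pooled SIR satisfies Assumption 3 by Proposition 1, and $\Lambda=1$ by Theorem 3. By Theorems 1 and 2, it suffices to prove strong consistency.

With two slices, the estimated direction is that of $\hat\Sigma_n^{-1}L_n$, where $L_n=\sum_{j\le n}(X_j-\bar X_n)(Y_j-\bar Y_n)$. The increments
$$L_{n+1}-L_n=\frac n{n+1}(X_{n+1}-\bar X_n)(Y_{n+1}-\bar Y_n)\tag{12}$$
are bounded. All rounds are used, so $\bar X_n\to0$ and $\hat\Sigma_n$ tends to a multiple of the identity. When $L_n\ne0$, the working direction is thus $\ell_n+o(1)$, where $\ell_n=L_n/|L_n|$. Let $\theta_n\in[0,\pi]$ be the angle between $\ell_n$ and $b$.

*The drift.* Suppose a rule sees only $s=a^TX$, where $a$ is a unit vector. Write $b=a\cos\theta+e\sin\theta$ with a unit vector $e\perp a$, and put $t=e^TX$. By symmetry, $E[XY]$ lies in the span of $a$ and $e$. Pairing $t$ with $-t$ shows that
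$$E[tY]=E[t\,g_I(s\cos\theta+t\sin\theta)]=\nu\sin\theta,$$
where $\nu_0\le\nu\le C$ and $\nu_0=\min_{i,u}g_i'(u)\,Et^2>0$. For our strategy, Lemma 4 also gives
$$|E(X_{n+1}Y_{n+1}\mid\mathcal F_n)-\beta b|\le\Delta_n\le C\sin\theta_n+o(1).$$
Together with (12), these facts give
$$E(L_{n+1}-L_n\mid\mathcal F_n)=\alpha_n\ell_n+\nu_n(b-\ell_n\cos\theta_n)+o(1),\tag{13}$$
where $\nu_0\le\nu_n\le C$ and $|\alpha_n-\beta\cos\theta_n|\le C\sin\theta_n+o(1)$.

*A potential function.* For $L$ at angle $\theta$ from $b$, let $V(L)=|L|\sinh(k\cos\theta)$. This function is Lipschitz, and its Hessian is $O(1/|L|)$. The inner product of its gradient at $L_n$ with (13) is at least
$$\cosh(k\cos\theta_n)\big[\beta\cos\theta_n\tanh(k\cos\theta_n)-C\sin\theta_n+k\nu_0\sin^2\theta_n\big]-o(1).$$
For a large fixed $k$, the bracket is bounded below by a positive constant. Its first term dominates when $\sin\theta_n$ is small, and its last term dominates otherwise.

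So there are constants $c_0,C_1>0$ such that, almost surely, all large times $n$ are *good* in the following $\mathcal F_n$-measurable sense: $|\bar X_n|\le1/10$, and the conditional drift of $V(L_n)$ is at least $c_0$ if $|L_n|\ge C_1$.

*Escape from the origin.* By Azuma's inequality there is $C_2$ with the following property. Starting from $V(L_n)\ge C_2$, with probability at least $1/2$ the process does not enter $\{|L|<C_1\}$ while times remain good.

At each good time, with probability bounded away from zero, $|Y_{n+1}-\bar Y_n|\ge1/2$ and $X_{n+1}$ is within $1/10$ of $\mathrm{sign}(Y_{n+1}-\bar Y_n)\,b/2$. The increment (12) is then $w(b/2+y)$ with $w\ge1/4$ and $|y|\le1/5$. A bounded number of such steps takes any point of $\{|L|<C_1\}$ into $\{V\ge C_2\}$.

Let $\mathcal H_m$ be the event that some time from $m$ onward is not good, or that $|L_n|\ge C_1$ eventually. We have shown that $P(\mathcal H_m\mid\mathcal F_n)\ge c$ whenever $n\ge m$ and $|L_n|<C_1$. Off $\mathcal H_m$ there are infinitely many such $n$, so Lévy's zero-one law gives $P(\mathcal H_m)=1$. This holds for every $m$, and hence $|L_n|\ge C_1$ eventually. The martingale strong law now yields $\liminf V(L_n)/n\ge c_0$. Thus $|L_n|$ is of exact order $n$, and $\liminf\cos\theta_n>0$.

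*Convergence of the angle.* By (13), $\cos\theta_n$ has conditional drift $(\nu_n\sin^2\theta_n+o(1))/|L_n|$ and increments $O(1/n)$. Its martingale part therefore converges. Fix $\epsilon\in(0,1)$. At large times with $\cos\theta_n\le1-\epsilon$, the drift is at least $c_\epsilon/n$. Since $\sum1/n$ diverges, $\cos\theta_n$ exceeds $1-\epsilon$ infinitely often. Each later excursion below this level has depth $o(1)$, because the drift there is positive and the martingale part converges. Hence $\theta_n\to0$, and Lemma 4 gives $R_n=o(n)$ almost surely. □
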